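# The Agnostic Cost of Overfitting in (Kernel) Ridge Regression without the Gaussian Ansatz

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost of overfitting compares the risk of the minimal norm interpolant with that of the best ridge predictor. Zhou, Simon, Vardi and Srebro bounded it by a spectral quantity $\mathcal E_0$, after replacing both risks by a non-rigorous estimate based on a Gaussian ansatz. We prove that the worst-case cost for the actual risk is $(1+o(1))\mathcal E_0$, where the worst case ranges over all label distributions with a finite second moment. Risks are averaged over all but an $n^{-4}$ fraction of the training inputs, chosen without reference to the labels. The bound is non-asymptotic, and for bounded $\mathcal E_0$ it only needs quadratic forms of the features to concentrate at precision $o(1/\log n)$. This requirement is sharp: at precision $3/\log n$, the cost can be of order $\sqrt n$ while $\mathcal E_0\to1$. The result covers Gaussian, Laplace and neural tangent kernels on high-dimensional isoperimetric data.

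## 1 Introduction

A predictor that fits noisy labels exactly can still generalize. Depending on the spectrum of the kernel, the effect of interpolation may be benign (Bartlett et al., 2020), tempered or catastrophic (Mallinar et al., 2022). To separate this effect from the difficulty of the task, Zhou et al. (2024) divide the risk of the interpolant by the risk of optimally tuned ridge regression. Their main theorem identifies the supremum of this ratio over all label distributions with the overfitting coefficient $\mathcal E_0$. However, it is a theorem about a closed-form risk estimate, whose accuracy is assumed.

Rigorous versions of the estimate restrict the labels. Cheng and Montanari (2024) and Cheng (2026) treat well-specified linear models whose features satisfy a Hanson–Wright inequality. The closest work on kernels is by Misiakiewicz and Saeed (2024). They assume independent noise, moment bounds on the target and concentration of the leading eigenfunctions, and their error grows as the ridge plus the tail trace vanishes. Patil and Du (2023) allow general responses with more than four bounded moments, for linear images of i.i.d. coordinates in the proportional regime. Zhou et al. (2022) allow multi-index labels with Gaussian features. Bounds for wider classes of kernels (Barzilai and Shamir, 2024; Gavrilopoulos et al., 2024) lose constant factors, so they do not identify the cost. Some condition on the inputs is needed, since interpolation can be inconsistent under misspecification even when the spectrum is benign (Shamir, 2022).

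In this paper, we prove the agnostic bound for the actual risk, with leading constant $\mathcal E_0$ and an error that is uniform over all square-integrable labels. The target may be nonlinear in the features, the noise may be heteroskedastic and heavy-tailed, and both may change with the sample size. We replace the Gaussian ansatz by a weak concentration condition on the inputs, and we determine the precision at which this condition stops being sufficient. We then obtain the taxonomy of overfitting for the actual risk, and verify the condition for standard kernels without computing any eigenfunctions.

## 2 Problem Formulation

Let $K$ be a positive semi-definite kernel with separable RKHS $\mathcal H$. We observe $n\ge2$ i.i.d. examples from a distribution $\mathcal D$ with $\mathbb EK(x,x)<\infty$ and $0<\mathbb Ey^2<\infty$.

### 2.1 Ridge Regression and the Closed-form Risk Estimate

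Write $R(f)=\mathbb E(f(x)-y)^2$ and
$$\hat f_\delta=\arg\min_{f\in\mathcal H}\ \sum_{i=1}^n(f(x_i)-y_i)^2+\delta\|f\|_{\mathcal H}^2,\qquad \hat f_0=\lim_{\delta\downarrow0}\hat f_\delta .$$
Let $\psi(x)=K(x,\cdot)$ and $\Sigma=\mathbb E\,\psi(x)\psi(x)^T$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. We assume that more than $n$ of them are positive. Define $\kappa_\delta>0$ and $\mathcal E_\delta$ by
$$\sum_i\frac{\lambda_i}{\lambda_i+\kappa_\delta}+\frac{\delta}{\kappa_\delta}=n,\qquad \mathcal E_\delta=\Big(1-\frac1n\sum_i\frac{\lambda_i^2}{(\lambda_i+\kappa_\delta)^2}\Big)^{-1}.\tag{1}$$
Let $f_\kappa$ minimize $R(f)+\kappa\|f\|_{\mathcal H}^2$. The estimate used by Zhou et al. (2024), following Simon et al. (2023) among others, can be written as
$$\tilde R(\hat f_\delta)=\mathcal E_\delta\,R(f_{\kappa_\delta}).$$
As $\delta$ increases, $\kappa_\delta$ and $R(f_{\kappa_\delta})>0$ are non-decreasing, and $\mathcal E_\delta$ decreases continuously to $1$.

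### 2.2 Concentration of Quadratic Forms

Let $z=(\Sigma+\kappa_0)^{-1/2}\psi(x)$, so that $\mathbb E\|z\|^2=n$.

**Definition 1.** Let $\epsilon\ge n^{-1/2}\log n$. The features are *$\epsilon$-concentrated* if $\mathbb E\|z\|^4\le2n^2$ and, for every fixed operator $0\preceq A\preceq I$,
$$\Pr\big(|\langle z,Az\rangle-\mathbb E\langle z,Az\rangle|>\epsilon n\big)\le n^{-6}.$$

This is a quantitative, dimension-free form of the condition behind the Marchenko–Pastur law (Bai and Zhou, 2008; Yaskov, 2016). It does not involve the labels. Gaussian features have fluctuations of order at most $\sqrt n$, whereas we will allow $o(n/\log n)$.

## 3 Cost of Overfitting

No bound uniform over the labels can hold if we average over every training set. To see this, take $\psi(x)\sim\mathcal N(0,I_{2n})$, let $y$ be a random sign when $\|\psi(x)\|\le t$, and let $y=0$ otherwise. With probability at least $\mathbb Ey^2$, the sample contains a nonzero label, and then $R(\hat f_0)\ge t^{-2}$. The zero predictor has risk $\mathbb Ey^2$, so the cost diverges as $t\to0$, although $\mathcal E_0=2$.

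We must therefore be able to discard rare inputs. An *input event* is an event determined by $x_1,\dots,x_n$.

**Definition 2.** The cost of overfitting on an input event $\Omega$ is
$$C_\Omega(\mathcal D,n)=\frac{\mathbb E[R(\hat f_0)\mid\Omega]}{\inf_{\delta\ge0}\mathbb E[R(\hat f_\delta)\mid\Omega]}.$$

The denominator is at most $\mathbb Ey^2$, as follows from $\delta\|\hat f_\delta\|_{\mathcal H}^2\le\sum_iy_i^2$ by letting $\delta\to\infty$. For a sufficiently large universal constant $C_1$, set
$$\Delta_\delta=C_1\,\mathcal E_\delta^5\,\epsilon\log n .$$

**Theorem 1.** *Suppose that the features are $\epsilon$-concentrated and $\Delta_0\le1/2$. There is an input event $\Omega$, chosen using only $K$, $P(x)$ and $n$, such that $\Pr(\Omega)\ge1-n^{-4}$, the predictor $\hat f_0$ interpolates on $\Omega$, and*
$$\big(1-\sqrt{\Delta_0}\big)\,\mathcal E_0\ \le\ \sup_{P(y|x)}C_\Omega(\mathcal D,n)\ \le\ (1+4\Delta_0)\,\mathcal E_0 .$$
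*The supremum is over all conditional distributions with $0<\mathbb Ey^2<\infty$.*

We derive this from the following risk bounds, which are proved in Appendix A.

**Theorem 2.** *Suppose that the features are $\epsilon$-concentrated, and fix $\delta\ge0$ with $\Delta_\delta\le1/2$. There is an input event $\Omega$ of probability at least $1-n^{-4}$ such that the following hold for every $P(y|x)$.*

*(a) $\mathbb E[R(\hat f_\delta)\mid\Omega]\le(1+\Delta_\delta)\,\mathcal E_\delta R(f_{\kappa_\delta})$.*

*(b) $\mathbb E[R(\hat f_\delta)\mid\Omega']\ge(1-\Delta_\delta)\,R(f_{\kappa_\delta})$ for every event $\Omega'$ of probability at least $1-n^{-4}$.*

*(c) If $\mathrm{Var}(y|x)\ge\sigma_0^2$ almost surely, then on $\Omega$,*
$$\mathbb E[R(\hat f_0)\mid x_1,\dots,x_n]\ge\big(1-\sqrt{\Delta_\delta}\big)\,\mathcal E_\delta\,\sigma_0^2 .$$

*If $\delta=0$, the kernel matrix is invertible on $\Omega$.*

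*Proof of Theorem 1.* Take $\Omega$ from Theorem 2 with $\delta=0$. We use the monotonicity argument of Zhou et al. (2024). Since $\Delta_\delta\le\Delta_0$, part (b) gives, for every $\delta$,
$$\mathbb E[R(\hat f_\delta)\mid\Omega]\ge(1-\Delta_0)R(f_{\kappa_\delta})\ge(1-\Delta_0)R(f_{\kappa_0}).$$
By (a), the cost is at most $\mathcal E_0(1+\Delta_0)/(1-\Delta_0)\le(1+4\Delta_0)\mathcal E_0$. For the lower bound, let $y$ be a random sign independent of $x$ and apply (c). ∎

Part (b) also applies to the whole sample space, so the upper bound remains true if the ridge risk is left unconditioned. Part (c) holds at each point of $\Omega$, so another choice of high-probability event cannot improve the constant $\mathcal E_0$.

To prove Theorem 2, we move from $f_{\kappa_\delta}$ to $\hat f_\delta$ by exchanging population loss for training examples, one at a time. This path is due to Cheng and Montanari (2024), who follow resolvent traces along it. We follow the minimizer and its risk. Each exchange increases the expected risk by at most a factor that does not depend on the labels, and these factors multiply to about $\mathcal E_0$. The new example enters only through its residual and the square of that residual, which is why a second moment suffices.

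### 3.1 Benign, Tempered and Catastrophic Overfitting

Consider a fixed spectrum of infinite rank, with effective ranks $r_k=\sum_{i>k}\lambda_i/\lambda_{k+1}$. Zhou et al. (2024, Theorem 6) show that $\mathcal E_0$ tends to $1$, stays in a compact subset of $(1,\infty)$, or diverges, according as $\lim_k k/r_k$ is zero, positive and finite, or infinite. We can now state this for the actual risk.

**Corollary 1.** *Suppose that the features are $\epsilon_n$-concentrated with $\epsilon_n\log n\to0$.*

*(a) If $k/r_k\to0$, then $\sup_{P(y|x)}C_\Omega\to1$ on the events of Theorem 1.*

*(b) If $\lim_k k/r_k\in(0,\infty)$, then on these events $\sup_{P(y|x)}C_\Omega=\mathcal E_0+o(1)$, which is bounded and bounded away from $1$.*

*(c) If $k/r_k\to\infty$, then $C_\Omega(\mathcal D,n)\to\infty$ for every fixed $\mathcal D$ with $\mathrm{Var}(y|x)\ge\sigma_0^2>0$ and all input events of probability tending to $1$.*

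*Proof.* In (a) and (b), $\mathcal E_0$ is bounded, so $\Delta_0\to0$. For (c), fix $T>1$. For large $n$, we can choose $\delta$ with $\mathcal E_\delta=T$, and then $\Delta_\delta\to0$. Theorem 2(c) gives $\liminf C_\Omega\ge T\sigma_0^2/\mathbb Ey^2$, and $T$ is arbitrary. ∎

**Example 1 (Independent eigenfunctions).** Suppose that the eigenfunctions are independent, centered and uniformly sub-Gaussian. By the Hanson–Wright inequality (Rudelson and Vershynin, 2013), the forms in Definition 1 have variance $O(n)$, and they deviate by $O(\sqrt{n\log n})$ with probability $1-n^{-6}$. Hence $\Delta_0=O(\mathcal E_0^5n^{-1/2}\log^2n)$ for every spectrum. For $\lambda_i=i^{-\alpha}$ with $\alpha>1$, we have $\mathcal E_0\to\alpha$ (Mallinar et al., 2022). The worst-case cost over all label distributions therefore tends to $\alpha$.

### 3.2 Sharpness of the Concentration Condition

For bounded $\mathcal E_0$, Theorem 1 bounds the cost as soon as $\epsilon\log n$ is below a small constant. The scale $1/\log n$ cannot be improved.

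**Theorem 3.** *For all large $n$, there are a kernel and a distribution $\mathcal D$ with $y\equiv1$ such that the features are $(3/\log n)$-concentrated and $\mathcal E_0=1+O(1/\log n)$, but $C_\Omega(\mathcal D,n)\ge\sqrt n/9$ for every input event with $\Pr(\Omega)\ge1/2$.*

In this example, the closed-form estimate predicts that overfitting is benign. The construction uses the familiar coupon-collector obstruction for least squares; see Vaškevičius and Zhivotovskiy (2023) for related lower bounds.

## 4 Application: Kernels on Isoperimetric Data

Call a distribution on a metric space *$d$-isoperimetric* if $\Pr(\mathrm{dist}(x,S)>t)\le2e^{-dt^2}$ for all $t>0$ and all $S$ with $\Pr(S)\ge1/2$. The uniform distribution on the unit sphere of $\mathbb R^p$ has this property with $d\asymp p$, and so do its images under $O(1)$-Lipschitz maps.

Concentration of measure is a standard way to control quadratic forms (El Karoui, 2009; Louart and Couillet, 2018). Definition 1 is weak enough that we can apply this method directly to the kernel feature map.

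**Theorem 4.** *Let $P(x)$ be $d$-isoperimetric, and suppose that for some $\gamma\in(0,1]$ and all $x,x'$,*
$$K(x,x)+K(x',x')-2K(x,x')\le L^2\,\mathrm{dist}(x,x')^{2\gamma}.$$
*Suppose that $\tau=\sum_{i>2n}\lambda_i>0$. Then $\mathcal E_0\le4\operatorname{tr}\Sigma/\tau$. Moreover, for a universal constant $C_2$, the features are $\epsilon$-concentrated with*
$$\epsilon=\max\Big\{\frac{C_2L}{\sqrt\tau}\Big(\frac{\log n}{d}\Big)^{\gamma/2},\ \frac{\log n}{\sqrt n}\Big\},$$
*provided that $\epsilon\le1$.*

**Inner-product kernels.** Let $K(x,x')=h(\langle x,x'\rangle)$ on a Euclidean unit sphere. Assume that $h(t)=\sum_kh_kt^k$ is fixed, has $h_k\ge0$ and $h(1)<\infty$, is not a polynomial, and satisfies $h(1)-h(t)=O((1-t)^\gamma)$. The Gaussian kernel qualifies with $\gamma=1$. The Laplace kernel and the ReLU neural tangent kernel qualify with $\gamma=1/2$.

**Corollary 2 (Polynomial regime).** *For such a kernel, let $x$ have any centered $d$-isoperimetric distribution on the unit sphere. Let $n\to\infty$ with $n\le d^{\,l}$ for a fixed $l$. Then $\mathcal E_0=O(1)$, and on the events of Theorem 1,*
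$$\sup_{P(y|x)}C_\Omega(\mathcal D,n)=\mathcal E_0+o(1).$$

The inputs need not be rotation-invariant, and sample sizes at the peaks of the multiple descent curve are included. For uniform inputs with $n$ a non-integer power of the dimension, Zhou et al. (2024, Section 4) show that $\mathcal E_0\to1$. In that case, interpolation matches the best ridge predictor uniformly over all square-integrable labels.

## 5 Conclusion

The overfitting coefficient is the actual agnostic cost of interpolation for a class of features much wider than the Gaussian one, and the required concentration has threshold of order $1/\log n$. Our bounds concern expected risks and the worst case over labels. They do not give the two-sided, high-probability approximation for an individual target that earlier work obtains under stronger assumptions. They also determine the cost only when $\mathcal E_0^5\epsilon\log n$ is small, and we do not know the best exponent of $\mathcal E_0$.

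## A Supplemental Proofs

Sections A.1–A.4 prove Theorem 2. Fix $\delta$ and write
$$\mathcal E=\mathcal E_\delta,\qquad b=10^5\,\mathcal E\log n,\qquad\eta=\mathcal E^4\epsilon b .$$
By taking $C_1$ large, we may assume that $\eta$ is below any given universal constant. In particular, $n$ is large and $b\le\sqrt n$. The symbols $O(\cdot)$ and $\lesssim$ hide universal constants, and $\mathbb E_m$ denotes expectation given the first $m$ examples.

### A.1 A Path from the Population to the Sample

We will run the path for two sample sizes. Let $N$ be an integer with $n-n/(2\mathcal E)\le N\le n$, and let $\kappa$ and $\mathcal E^{(N)}$ be given by (1) with $N$ in place of $n$.

**Lemma 1.** *We have $\kappa_\delta\le\kappa\le2\kappa_\delta$ and $\mathcal E^{(N)}\le2\mathcal E$.*

*Proof.* The function $\varphi(t)=\sum_i\lambda_i/(\lambda_i+t)+\delta/t$ is decreasing, and $-\kappa\varphi'(\kappa)=N/\mathcal E^{(N)}$. Since $-t^2\varphi'(t)$ is non-decreasing, we have $-\varphi'(t)\ge n\kappa_\delta/(\mathcal Et^2)$ for $t\ge\kappa_\delta$. Integrating gives $\varphi(2\kappa_\delta)\le n-n/(2\mathcal E)\le N$, which proves the first claim. Taking $t=\kappa$ gives the second. ∎

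Set
$$u=(\Sigma+\kappa)^{-1/2}\psi(x),\qquad\Lambda=\mathbb Euu^T\preceq I,\qquad\rho=\delta/\kappa=N-\operatorname{tr}\Lambda .$$
The vector $u$ is the image of $z$ under a contraction. By Definition 1 and Cauchy–Schwarz, for $A\succeq0$ and any event $S$ with $\Pr(S)\le2n^{-6}$,
$$\Pr\big(|\langle u,Au\rangle-\operatorname{tr}\Lambda A|>\epsilon n\|A\|\big)\le n^{-6},\qquad\mathbb E\big[\|u\|^21_S\big]\le2n^{-2}.\tag{2}$$

Identify $f$ with $\theta=(\Sigma+\kappa)^{1/2}f$. Then $f(x)=\langle\theta,u\rangle$ and $\kappa\|f\|_{\mathcal H}^2=\langle\theta,(I-\Lambda)\theta\rangle$. For $0\le m\le N$, let $\theta_m$ minimize
$$J_m(\theta)=\langle\theta,(I-\Lambda)\theta\rangle+\Big(1-\frac mN\Big)R(\theta)+\frac1\rho\sum_{i\le m}(y_i-\langle\theta,u_i\rangle)^2,$$
and let
$$B_m=\Big(I-\frac mN\Lambda+\frac1\rho\sum_{i\le m}u_iu_i^T\Big)^{-1}.$$
When $\delta=0$, the last term of $J_m$ stands for the interpolation constraints. In that case, $B_m$ is the inverse of the compression of $I-\frac mN\Lambda$ to $\{u_1,\dots,u_m\}^\perp$, extended by zero. In both cases, $\theta_0$ represents $f_\kappa$, $B_0=I$ and $\|B_m\|\le N/(N-m)$. If $N=n$, then $\theta_n$ represents $\hat f_\delta$.

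To describe step $m+1$, let $\theta'$ and $B'$ be the corresponding objects for $J_m-R/N$. Write $B=B_m$, $(u,y)=(u_{m+1},y_{m+1})$ and
$$r=y-\langle\theta',u\rangle,\qquad g=\mathbb E_m[ru],\qquad s=\rho+\langle u,B'u\rangle .$$
The resolvent identity, the Sherman–Morrison formula and completing the square give
$$\begin{aligned}B'&=B+B\Lambda B'/N,&\theta_m&=\theta'+Bg/N,\\ B_{m+1}&=B'-B'uu^TB'/s,\qquad&\theta_{m+1}&=\theta'+rB'u/s.\end{aligned}\tag{3}$$
For $\delta=0$, these hold as long as $s>0$ at every step, which means that the $u_i$ are linearly independent. We only use them in this case.

### A.2 Control of the Inputs

Let $H_m=\Lambda^{1/2}B_m\Lambda^{1/2}$ and define
$$\zeta_m=\frac{\rho+\operatorname{tr}H_m}{N}-1,\quad a_m=\frac{\operatorname{tr}H_m^2}{N},\quad\bar a_m=\frac{a_0}{1-a_0m/N},\quad\beta_m=\min\Big\{\frac N{N-m},\,b\Big\}.$$
Then $\zeta_0=0$, $a_0=1-1/\mathcal E^{(N)}$ and $\bar a_m\le2\mathcal E$. Comparison with integrals gives
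$$\frac1N\sum_{j<N}\bar a_j\le\log\mathcal E^{(N)},\qquad\frac1N\sum_{j<m}\beta_j^2\le2\beta_m\le 2b.\tag{4}$$

At step $m+1$, put $H'=\Lambda^{1/2}B'\Lambda^{1/2}$ and $w=\Lambda^{1/2}B'u$. Let $G_m$ be the event that the deviation in (2) occurs for neither $A=B'$ nor $A=B'\Lambda B'$. Its conditional probability is at least $1-2n^{-6}$.

We define decreasing input events, starting from the whole space $\Omega_0$. Let $D_m=N(a_{m+1}-a_m)$ on $\Omega_m\cap G_m$ and $D_m=0$ elsewhere, and set
$$M_{m+1}=\frac1N\sum_{j\le m}(D_j-\mathbb E_jD_j),\qquad\Omega_{m+1}=\Omega_m\cap G_m\cap\big\{\|B_{m+1}\|\le b,\ |M_{m+1}|\le C_0\mathcal E\epsilon b\big\}.$$
The universal constant $C_0$ is chosen below.

**Lemma 2.** *On $\Omega_m$, we have $|\zeta_m|\lesssim\mathcal E\epsilon\beta_m$ and $|a_m-\bar a_m|\lesssim\eta$. On $\Omega_m\cap G_m$,*
$$N/s=1+O(\mathcal E\epsilon\beta_m),\qquad N\|w\|^2/s^2=a_m+O(\mathcal E\epsilon\beta_m^2).\tag{5}$$
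*Moreover, $\Pr(\Omega_m^c)\le3n^{-5}+\Pr(\max_{j\le m}\|B_j\|>b)$.*

*Proof.* We argue by induction. Assume the weaker bounds $|\zeta_j|\le1/(4\mathcal E)$ and $|a_j-\bar a_j|\le1$ on $\Omega_j$ for $j\le m$. We derive the stated bounds at $m+1$. They imply the weaker ones because $\eta$ is small.

Work on $\Omega_m$ and drop the index $m$. We have
$$\|B\|\le\beta,\qquad\|B'\|\le2\beta,\qquad\operatorname{tr}H^j\le2N\beta^{j-1},\qquad a\le\min\{2\beta,3\mathcal E\}.$$
By (3), $H'=H(I-H/N)^{-1}$ and $H_{m+1}=H'-ww^T/s$. Therefore
$$\operatorname{tr}H'=\operatorname{tr}H+a+O(\beta^2/N),\qquad\operatorname{tr}H'^2=\operatorname{tr}H^2+\tfrac2N\operatorname{tr}H^3+O(\beta^3/N).$$
Also $\mathbb E_mww^T=H'^2$ and $\beta/N\lesssim\epsilon$. On $G_m$, it follows that
$$s/N=1+\zeta+O(\epsilon\beta),\qquad\|w\|^2/N=a+O(\epsilon\beta^2).\tag{6}$$

*The first trace.* By (6),
$$N(\zeta_{m+1}-\zeta_m)=\operatorname{tr}H'-\operatorname{tr}H-\frac{\|w\|^2}s=\frac{a\zeta}{1+\zeta}+O(\epsilon\beta^2).$$
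The weaker bounds give $a/(1+\zeta)\le\bar a_m+2$. Iterating and using (4), we get $|\zeta_j|\lesssim\mathcal E\epsilon\beta_j$ for $j\le m+1$. With (6) and $a\le2\beta$, this proves (5).

*The second trace.* On $G_m$,
$$D_m=\frac2N\operatorname{tr}H^3-\frac{2\langle w,H'w\rangle}s+\frac{\|w\|^4}{s^2}+O(\epsilon\beta^2).$$
Since $\|w\|^2\le\|B'\|\langle u,B'u\rangle\le2\beta s$, we have $|D_m|\lesssim\beta^2$. By (2),
$$\mathbb E_m[\langle w,H'w\rangle1_{G_m}]=(1+O(\beta/N))\operatorname{tr}H^3+O(\beta^3/n^2).$$
By (5) and $\operatorname{tr}H^3/N\le\beta a\le3\mathcal E\beta$, the first two terms of $D_m$ therefore contribute $O(\mathcal E^2\epsilon\beta^2)$ to its conditional mean. For the third term, apply (5) to one factor $\|w\|^2$, and use $\mathbb E_m[\|w\|^21_{G_m}]/N=a+O(\beta^2/N)$ for the other. This gives
$$\mathbb E_mD_m=a_m^2+O(\mathcal E^2\epsilon\beta_m^2).$$
On the other hand, $N(\bar a_{m+1}-\bar a_m)=\bar a_m\bar a_{m+1}=\bar a_m^2+O(\mathcal E^2\epsilon)$. Summing, we find that on $\Omega_{m+1}$ the errors $e_j=a_j-\bar a_j$ satisfy
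$$|e_k|\le\frac1N\sum_{j<k}(2\bar a_j+1)|e_j|+O(\mathcal E^2\epsilon b)\qquad\text{for all }k\le m+1.$$
The discrete Grönwall inequality and (4) give $|e_{m+1}|\lesssim\mathcal E^4\epsilon b=\eta$.

*The probability.* The martingale $M$ has increments $O(\beta_j^2/N)$, with a constant independent of $C_0$. By (4), the squares of these bounds sum to $O(b^3/n)$. Since $(\mathcal E\epsilon b)^2n/b^3\gtrsim\log n$, the maximal Azuma inequality shows that $|M|$ exceeds its threshold with probability at most $n^{-5}$, if $C_0$ is large. The events $G_j$ fail with total probability at most $2n^{-5}$. ∎

It remains to bound $\|B_m\|$ near the end of the path. We use the following Bernstein inequality. Let $X_j$ be independent, centered, self-adjoint operators with $\|X_j\|\le\nu$, $\sum_j\mathbb EX_j^2\preceq V$ and $\|V\|\le\nu$. Then for $t\ge\sqrt\nu+\nu/3$,
$$\Pr\Big(\lambda_{\max}\Big(\sum_jX_j\Big)>t\Big)\le4\Big(1+\frac{\operatorname{tr}V}\nu\Big)\exp\Big(-\frac{t^2}{2\nu(1+t/3)}\Big).\tag{7}$$
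This follows from Theorem 7.7.1 of Tropp (2015), by raising the top eigenvalue of $V$ to $\nu$ and taking increasing finite-dimensional compressions.

**Lemma 3.** *For $N=n$, we have $\Pr(\Omega_n^c)\le7n^{-5}$.*

*Proof.* Let $S_m(f)=\|f\|_{\mathcal H}^2+\delta^{-1}\sum_{i\le m}f(x_i)^2$. When $\delta=0$, the second term is $0$ if all these values vanish and $+\infty$ otherwise. The quadratic form that defines $B_m^{-1}$ is
$$\kappa S_m(f)+(1-m/N)\|f\|_{L^2}^2,$$
while $\|\theta\|^2=\kappa\|f\|_{\mathcal H}^2+\|f\|_{L^2}^2$. For $N=n$, the bound $\|B_m\|\le b$ is automatic when $m\le n-n/b$. By Lemma 2, it suffices to find $m_1\le n-n/b$ such that, with probability at least $1-4n^{-5}$,
$$\|f\|_{L^2}^2\le(b-1)\kappa_\delta S_{m_1}(f)\qquad\text{for all }f\in\mathcal H.\tag{8}$$

Run a second path with $N=\lceil n-n/(2\mathcal E)\rceil$, and stop it at $m_0=\lfloor N-3N/b\rfloor$. For the rest of this proof, all notation refers to this path. Put $t=1-m_0/N\in[3/b,4/b]$. For $j\le m_0$, we have $\|B_j\|\le1/t\le b$. Lemma 2 therefore gives $\operatorname{tr}H_{m_0}\le2n$ with probability at least $1-3n^{-5}$. Condition on inputs $x_1,\dots,x_{m_0}$ for which this holds.

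Take the next $k=\lfloor n/(4\mathcal E)\rfloor\ge n/(8\mathcal E)$ inputs, and set
$$\xi_j=B_{m_0}^{1/2}u_j,\qquad Q=t\,\mathbb E\xi_j\xi_j^T,\qquad Y_j=\frac tk\,\xi_j\xi_j^T\,1\{\|\xi_j\|^2\le3n\}.$$
Then $Q\preceq I$ and $\operatorname{tr}Q\le2n$. As $\epsilon b\le1$, (2) gives $\Pr(\|\xi_j\|^2>3n)\le n^{-6}$ and $\|Q-k\mathbb EY_j\|\le2n^{-2}$. Moreover,
$$\|Y_j\|\le\frac{3nt}k\le\nu:=\frac{96}{10^5\log n},\qquad\sum_j\mathbb E(Y_j-\mathbb EY_j)^2\preceq\nu Q .$$
Apply (7) to $X_j=\mathbb EY_j-Y_j$ at level $1/4$. With probability at least $1-n^{-5}$, we get $Q\preceq\frac12I+\frac tk\sum_j\xi_j\xi_j^T$. For $f$ with $S_{m_0}(f)<\infty$, evaluating this at $B_{m_0}^{-1/2}\theta$ gives
$$t\|f\|_{L^2}^2\le\frac12\big(\kappa S_{m_0}(f)+t\|f\|_{L^2}^2\big)+\frac tk\sum_jf(x_j)^2 .$$
Hence $\|f\|_{L^2}^2\le\max\{\kappa/t,\,2\delta/k\}\,S_{m_0+k}(f)$. Lemma 1 gives $\kappa/t\le2b\kappa_\delta/3$, and $\delta\le n\kappa_\delta$ gives $2\delta/k\le16\mathcal E\kappa_\delta$. This proves (8) with $m_1=m_0+k\le n-n/(4\mathcal E)+1\le n-n/b$. ∎

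From now on, $N=n$. On $\Omega_n$, every step has $s>0$, so the kernel matrix is invertible when $\delta=0$.

### A.3 Upper Bound

*Proof of Theorem 2(a).* Work on $\Omega_m$, and write $R'=R(\theta')=\mathbb E_mr^2$. Since $\Lambda\preceq I$, we have $\|g\|\le\sqrt{R'}$. We claim that for any vector $q$ determined by the first $m$ examples,
$$\mathbb E_m\Big[1_{G_m}\frac{r\langle q,B'u\rangle}s\Big]=\frac{\langle q,Bg\rangle}n+O\Big(\frac{\mathcal E\epsilon\beta_m^2}n\Big)\|q\|\sqrt{R'}.\tag{9}$$
Indeed, $r\langle q,B'u\rangle$ has conditional mean $\langle q,B'g\rangle$, and its conditional absolute mean is at most $2\beta_m\|q\|\sqrt{R'}$. By (5), replacing $1/s$ with $1/n$ incurs the stated error. By (2) and Cauchy–Schwarz, removing the indicator then costs $O(\beta_m\|q\|\sqrt{R'}/n^2)$. Finally, $\|B'-B\|\le2\beta_m^2/n$. This proves (9).

Expanding the square loss with (3) gives
$$R(\theta_{m+1})=R'-\frac{2r\langle g,B'u\rangle}s+\frac{r^2\|w\|^2}{s^2},\qquad R(\theta_m)\ge R'-\frac{2\langle g,Bg\rangle}n\ge\Big(1-\frac{2\beta_m}n\Big)R'.\tag{10}$$
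Apply (9) with $q=g$ to the linear term, and (5) to the quadratic term. Since $\mathbb E_m[r^21_{G_m}]\le R'$ and $a_m\le2\beta_m$, we obtain
$$\mathbb E_m[1_{G_m}R(\theta_{m+1})]\le\Big(1+\frac{a_m+O(\mathcal E\epsilon\beta_m^2)}n\Big)R(\theta_m).$$
Now use $a_m\le\bar a_m+O(\eta)$, the inclusion $\Omega_{m+1}\subseteq\Omega_m\cap G_m$, and (4). With $R_0=R(\theta_0)=R(f_{\kappa_\delta})$, we get
$$\mathbb E[R(\theta_m)1_{\Omega_m}]\le(1+O(\eta))\,\mathcal ER_0\qquad\text{for all }m\le n.\tag{11}$$
Taking $m=n$ proves (a) for any $\Omega\subseteq\Omega_n$ of probability at least $1-n^{-4}$. We fix $\Omega$ in the proof of (c). ∎

### A.4 Lower Bounds

*Proof of Theorem 2(b).* Let $g_0=\mathbb E[(y-\langle\theta_0,u\rangle)u]$. Then $\|g_0\|^2\le R_0$, and convexity gives $R(\theta)\ge R_0-2\langle g_0,\theta-\theta_0\rangle$. Define
$$Z_m=\langle g_0,\theta_{m+1}-\theta_m\rangle=\frac{r\langle g_0,B'u\rangle}s-\frac{\langle g_0,Bg\rangle}n$$
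on $\Omega_m\cap G_m$, and $Z_m=0$ elsewhere. On $\Omega_n$, the sum $Z=\sum_{m<n}Z_m$ equals $\langle g_0,\theta_n-\theta_0\rangle$.

By (9), $|\mathbb E_mZ_m|\lesssim1_{\Omega_m}\mathcal E\epsilon\beta_m^2\sqrt{R_0R'}/n$. By (10) and (11), $\mathbb E[R'1_{\Omega_m}]\lesssim\mathcal ER_0$. Summing with (4) gives $|\mathbb EZ|\lesssim\eta R_0$.

Cauchy–Schwarz also gives $\langle g_0,B'u\rangle^2\le2\beta_mR_0s$. Hence $\mathbb EZ_m^2\lesssim b\mathcal ER_0^2/n\le R_0^2$, and so $\|Z\|_{L^2}\lesssim nR_0$. The event $F=\Omega'\cap\Omega_n$ has probability at least $1-2n^{-4}$. Therefore
$$\mathbb E[R(\hat f_\delta)\mid\Omega']\ge\mathbb E[R(\theta_n)1_F]\ge R_0\Pr(F)-2|\mathbb EZ|-2\|Z\|_{L^2}\sqrt{\Pr(F^c)}\ge(1-O(\eta))R_0 .\qquad∎$$

*Proof of Theorem 2(c).* Let $\Psi$ have rows $\psi(x_i)^T$. For $t>0$, define
$$T(t)=t+\operatorname{tr}\Sigma-\operatorname{tr}\big(\Sigma\Psi^T(\Psi\Psi^T+t)^{-1}\Psi\big),\quad\text{so that}\quad T'(t)=1+\operatorname{tr}\big(\Sigma\Psi^T(\Psi\Psi^T+t)^{-2}\Psi\big).$$
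Both functions extend continuously to $t=0$, and $T$ is concave. The labels are independent given the inputs, so the bias–variance decomposition gives
$$\mathbb E[R(\hat f_0)\mid x_1,\dots,x_n]\ge\sigma_0^2\,T'(0).$$
On $\Omega_n$, the Woodbury identity and Lemma 2 give
$$T(\delta)=\kappa_\delta(\rho+\operatorname{tr}H_n)=n\kappa_\delta\big(1+O(\eta/\mathcal E^3)\big).\tag{12}$$

Let $\mu=\sqrt\eta/\mathcal E^2$, and choose $\delta_1>\delta$ with $\kappa_{\delta_1}=(1+\mu)\kappa_\delta$. Since $\mathcal E_{\delta_1}\le\mathcal E$, the construction also applies at $\delta_1$, with no larger relative error in (12). Let $\Omega$ be the intersection of the events $\Omega_n$ for $\delta$ and $\delta_1$. Then $\Pr(\Omega)\ge1-14n^{-5}\ge1-n^{-4}$.

By (1), the derivative of the ridge parameter with respect to $\kappa$ is $n-\sum_i\lambda_i^2/(\lambda_i+\kappa)^2$. On $[\kappa_\delta,\kappa_{\delta_1}]$, this is at most $n/\mathcal E+2\mu n$. By concavity, on $\Omega$,
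$$T'(0)\ge\frac{T(\delta_1)-T(\delta)}{\delta_1-\delta}\ge\frac{\mu-O(\eta/\mathcal E^3)}{\mu(1/\mathcal E+2\mu)}\ge(1-O(\sqrt\eta))\,\mathcal E .$$
Taking $C_1$ large absorbs the implicit constants in all three parts. ∎

### A.5 Sharpness

*Proof of Theorem 3.* Let $k=\lfloor2n/\log n\rfloor$ and $p=n^9$. Take $x=(j,\xi)$, where $j$ is uniform on $\{1,\dots,k\}$ and $\xi\sim\mathcal N(0,I_p/p)$ is independent of $j$. Use the features
$$\psi(x)=\big(4k(e_j-\mathbf 1/k),\ \xi\big).$$

*Concentration.* Split $z=(z_1,z_2)$ accordingly. Then $\|z_1\|^2$ is a constant at most $k$, and $z_2$ is an independent isotropic Gaussian with covariance at most $(n/p)I$. The sum of squares in (1) is thus at most $k+n^2/p$, so $\mathcal E_0=1+O(1/\log n)$.

For $0\preceq A\preceq I$, the part of $\langle z,Az\rangle$ that involves only $z_1$ lies in $[0,k]$. The remainder has variance at most $4kn/p+2n^2/p\le6n^{-7}$. By Chebyshev's inequality, the total deviation is at most $k+1\le3n/\log n$ with probability at least $1-n^{-6}$. The same variance bound gives $\mathbb E\|z\|^4\le2n^2$.

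*Risk.* Let $U$ count the values of $j$ that are absent from the sample. Then $\mathbb EU=k(1-1/k)^n\sim k/\sqrt n\to\infty$, and $\mathrm{Var}\,U\le\mathbb EU$ by negative correlation. With probability tending to $1$, we therefore have $1\le U\le2k/\sqrt n$ and $\max_i\|\xi_i\|\le2$. Work on this event.

Every predictor has the form $F(j)+\langle v,\xi\rangle$ with $\sum_jF(j)=0$, and its squared norm is $\sum_jF(j)^2/(16k^2)+\|v\|^2$. One interpolant has $v=0$, with $F=1$ on the observed values and $F=-(k-U)/U$ on the others. Its norm is at most $1/4$.

The minimal norm interpolant thus has $\|v\|\le1/4$, which forces $F\ge1/2$ on the observed values. The sum of $1-F(j)$ over the unobserved values is then at least $U+(k-U)/2\ge k/2$. By Cauchy–Schwarz,
$$R(\hat f_0)\ge\frac1k\sum_j(1-F(j))^2\ge\frac{k}{4U}\ge\frac{\sqrt n}8 .$$
This holds with probability $1-o(1)$ conditionally on any $\Omega$ with $\Pr(\Omega)\ge1/2$. The denominator of the cost is at most $\mathbb Ey^2=1$. ∎

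### A.6 Isoperimetric Data

*Proof of Theorem 4.* Equation (1) forces $\lambda_{2n}\le\kappa_0$ and $n\kappa_0\le\operatorname{tr}\Sigma$. Keeping only the terms with $i>2n$ gives
$$n\ge\frac\tau{2\kappa_0},\qquad\frac n{\mathcal E_0}=\sum_i\frac{\lambda_i\kappa_0}{(\lambda_i+\kappa_0)^2}\ge\frac\tau{4\kappa_0}.$$
The second inequality proves the bound on $\mathcal E_0$.

For $0\preceq A\preceq I$, let $F(x)=\|A^{1/2}z\|/\sqrt n$, so that $\|F\|_{L^2}\le1$. By the first inequality,
$$|F(x)-F(x')|\le\frac{\|\psi(x)-\psi(x')\|}{\sqrt{n\kappa_0}}\le L\sqrt{2/\tau}\ \mathrm{dist}(x,x')^\gamma .$$
Put $\omega=L\sqrt{2/\tau}\,d^{-\gamma/2}$, and let $\bar F$ be a median of $F$. Isoperimetry for the sets $\{F\le\bar F\}$ and $\{F\ge\bar F\}$ gives $\Pr(|F-\bar F|>\omega t^\gamma)\le4e^{-t^2}$. In particular, $\|F-\bar F\|_{L^4}\lesssim\omega$ and $|\bar F-\|F\|_{L^2}|\lesssim\omega$.

Take $t=\sqrt{8\log n}$. With probability at least $1-n^{-6}$, we have $|F-\|F\|_{L^2}|\le\epsilon/3$ if $C_2$ is large, and hence $|F^2-\mathbb EF^2|\le\epsilon$. For $A=I$, we also get $\|F\|_{L^4}\le1+O(\omega)\le2^{1/4}$, which is the fourth-moment condition. ∎

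*Proof of Corollary 2.* Here constants may depend on $h$ and $l$. Since $1-\langle x,x'\rangle=\|x-x'\|^2/2$, the continuity condition of Theorem 4 holds with $L=O(1)$. It remains to bound $\tau$ from below.

Fix an integer $k_0>2l$, and let $h_>(t)=\sum_{k\ge k_0}h_kt^k$. For fixed $x$, the function $x'\mapsto\langle x,x'\rangle$ is centered and $1$-Lipschitz. By isoperimetry,
$$\sup_x\mathbb E_{x'}|h_>(\langle x,x'\rangle)|\le h(1)\sup_x\mathbb E_{x'}|\langle x,x'\rangle|^{k_0}=O(d^{-k_0/2})=o(1/n).$$
By the Schur test, the integral operator of $h_>$ has norm $o(1/n)$. Its trace is $h_>(1)>0$, and it is dominated by the integral operator of $K$. Monotonicity of eigenvalues gives $\tau\ge h_>(1)-o(1)$.

Theorem 4 now yields $\mathcal E_0=O(1)$ and
$$\Delta_0=O\big(d^{-\gamma/2}\log^{1+\gamma/2}n+n^{-1/2}\log^2n\big).$$
This tends to $0$ because $d\ge n^{1/l}$, so Theorem 1 completes the proof. ∎
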